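# Which Splitting Criteria Are Optimal for Top-Down Decision Tree Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns and Mansour showed that top-down decision tree learners are boosting algorithms. Their size bounds rank the square-root criterion first, entropy second and the Gini index last. This paper asks whether the algorithms themselves differ in this way. We study the worst-case exponent $\kappa_G(\gamma)$ of the tree size in $1/\epsilon$, where $G$ is the criterion, $\epsilon$ the target error and $\gamma$ the advantage of the weak hypotheses. Among smooth, strictly concave criteria, only the square root attains the optimal exponent for all $\gamma$. Entropy and Gini are strictly suboptimal at every $\gamma$. As $\gamma\to0$, their exponents exceed the optimum by $\frac49\ln^22$ and $4\ln^22$, and we determine the Gini exponent exactly for all small $\gamma$. As the weak error $\delta=\frac12-\gamma$ tends to zero, the three exponents are asymptotic to $2\ln2/\ln(1/\delta)$, $\ln\ln(1/\delta)/\ln(1/\delta)$ and $1$, so their ratios are unbounded. The losses come from class imbalance inside the tree. For the Gini index, a fixed class weight does not remove them, while rebalancing each node does.

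## 1 Introduction

**Top-Down Learning and Splitting Criteria.** Decision trees are usually grown by repeatedly choosing the split that most reduces an impurity $G(q)$, where $q$ is the proportion of positive examples in a node. CART uses the Gini index (Breiman et al., 1984), and C4.5 is based on entropy (Quinlan, 1993).

Kearns and Mansour (1999) analyzed this procedure when the available tests have advantage $\gamma$ over random guessing. They proved that error $\epsilon$ is reached after
$$(1/\epsilon)^{O(1/(\gamma^2\epsilon^2))},\qquad (1/\epsilon)^{O(\log(1/\epsilon)/\gamma^2)},\qquad (1/\epsilon)^{O(1/\gamma^2)}$$
splits for Gini, entropy and $\sqrt{q(1-q)}$, respectively. Dietterich et al. (1996) compared the criteria experimentally, and Nock and Nielsen (2004) found a similar ranking from a computational standpoint. Later work gave explicit exponents for criteria built from the square root (Nock and Henecka, 2020) and a noise-tolerant bound $\exp(O(1/(\gamma^2\epsilon^2)))$ (Blanc et al., 2022).

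Upper bounds cannot show that one criterion needs larger trees than another. The lower bounds from majority functions (Freund, 1995; Kearns and Mansour, 1999) and from monotone targets (Blanc et al., 2020) apply to all criteria alike.

**Class Imbalance inside the Tree.** Good splits create imbalanced nodes even when the data are balanced. Changing the class proportions of a node leaves the likelihood ratios of every test unchanged, but it can change which test has the largest gain. The square-root criterion is known to be insensitive to these proportions (Drummond and Holte, 2000; Elkan, 2001). Entropy and Gini are not. This leaves two questions:

> *Do entropy and Gini need larger trees than the square-root criterion in the worst case, and by how much?*

and

> *Is any other criterion as good as the square root?*

### 1.1 Our Contributions

We answer both questions in terms of the worst-case exponent $\kappa_G(\gamma)$. Put $\kappa_*(\gamma)=2\ln2/\ln\frac1{1-4\gamma^2}$ and $K=\ln\frac1{1/2-\gamma}$.

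| Criterion | Every $\gamma$ | $\gamma\to0$ | $\gamma\to1/2$ |
|---|---|---|---|
| Square root | $=\kappa_*$ | $\kappa_*$ | $\sim 2\ln2/K$ |
| Entropy | $>\kappa_*$ | $\kappa_*+\frac49\ln^22+o(1)$ | $\sim(\ln K)/K$ |
| Gini | $>\kappa_*$ | $\kappa_*+4\ln^22+o(1)$ | $\to1$ |

First, we prove that the square root is the only smooth, strictly concave criterion with the optimal exponent. A deviation from it on any interval of class proportions raises the exponent for all small $\gamma$.

Second, we compute the limiting excess for entropy and Gini when the tests are weak. For Gini we give the exact exponent on an interval of values of $\gamma$.

Third, we show that the three exponents have different orders of magnitude when the tests are accurate. Neither entropy nor Gini is therefore optimal even up to a constant factor in the exponent.

Finally, we show that node-wise rebalancing makes the Gini index exactly optimal. All our lower bounds use a majority target and single Boolean variables as tests. They hold for every order of expanding the leaves.

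**Organization.** Section 2 sets up the model. Section 3 characterizes the optimal criteria, and Section 4 treats entropy and Gini. Section 5 lists what remains open. All proofs are in the supplementary materials.

## 2 Notation and Problem Formulation

**Notation.** We write $\bar x=1-x$. The binary entropy is $H$, and $\mathrm{KL}(x\|y)$ is the divergence between Bernoulli laws, both in nats. Also $\chi^2(x\|y)=(x-y)^2/(y\bar y)$. The letters $c,C$ stand for positive constants that need not be the same at each occurrence. For $\gamma\in(0,\frac12)$ we put $\delta=\frac12-\gamma$ and $\rho=2\gamma$.

**Weak Hypothesis Model.** An instance consists of a distribution $P$ on a set $\mathcal X$, a target $f:\mathcal X\to\{0,1\}$, and a finite class $\mathcal F$ of tests $h:\mathcal X\to\{0,1\}$.

**Assumption 1 (Weak Hypotheses).** *For every distribution $Q$ on $\mathcal X$, some $h\in\mathcal F$ satisfies $Q(h\ne f)\le\frac12-\gamma$.*

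**Impurities and Gains.** A *criterion* is a continuous, strictly concave function $G$ on $[0,1]$ that is $C^3$ on $(0,1)$ and has $G(0)=G(1)=0$. The three standard criteria are
$$G_{\rm Gini}(q)=q\bar q,\qquad G_{\rm ent}(q)=H(q),\qquad G_{\rm sqrt}(q)=\sqrt{q\bar q}.$$
For a node with positive mass $a$ and negative mass $b$ under $P$, set
$$w=a+b,\quad q=a/w,\quad m=\min(a,b),\quad u=\ln(a/b),\quad I(a,b)=wG(q).$$
A test induces a *split* $(x,y)$, where $x$ and $y$ are the fractions of the node's positive and negative mass on which it equals $1$. We write $z=qx+\bar qy$. The *gain* of the split is
$$\Gamma(x,y)=I(a,b)-I(ax,by)-I(a\bar x,b\bar y).$$
When $a,b>0$, the gain is convex in $(x,y)$, zero for $x=y$, and positive otherwise.

**The Boosting Exponent.** The top-down algorithm starts from one leaf and repeatedly applies the leaf–test pair of largest gain. Leaves receive their majority label, so the error of the tree is the sum of $m$ over its leaves. Splitting never increases this error.

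Let $N_G(\gamma,\epsilon)$ be the least number of splits that guarantees error at most $\epsilon$ on every instance satisfying Assumption 1, however ties are broken. Define
$$\kappa_G(\gamma)=\limsup_{\epsilon\to0}\frac{\ln N_G(\gamma,\epsilon)}{\ln(1/\epsilon)}.$$

**The Reference Split.** Let $R=(1-\delta,\delta)$. A split is *admissible* at a node with $a,b>0$ if its gain is at least $\Gamma(R)$. By homogeneity, admissibility depends on the node only through $q$.

**Lemma 1 (Greedy Splits Are Admissible).** *Under Assumption 1, the best test at every node with $a,b>0$ induces an admissible split.*

The criteria differ because they admit different splits. The next section turns this difference into bounds on tree size.

## 3 Optimal Splitting Criteria

### 3.1 From Single Splits to Tree Size

Both reductions sum powers of the node masses, as is common for branching random walks (Biggins, 1977). For $s>0$ and $t\ge0$, define
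$$\varphi_{s,t}=(xy)^sz^t+(\bar x\bar y)^s\bar z^t.$$
A split multiplies the potential $(ab)^sw^t$, summed over the children, by this factor.

**Lemma 2 (Upper Bounds from Potentials).** *Let $G$ be one of the three standard criteria, and let $p=2s+t<1$. For Gini, assume also $3s+2t\ge1$. If $\varphi_{s,t}\le1$ for every $q\in(0,1)$ and every split admissible at $q$, then $\kappa_G(\gamma)\le p/(1-p)$.*

For the converse, fix a split $A=(x,y)$ with $0<y<x<1$ and positive root masses summing to one. An *$A$-tree* is a complete binary tree of masses in which each node is split by whichever of $A$ and $R$ has the larger gain. Ties may be broken arbitrarily.

**Lemma 3 (Lower Bounds from Two Splits).** *Let $G$ be any criterion and $p\in(0,1)$. Suppose that, uniformly over $A$-trees of depth $n$, the leaves satisfy $\sum m^p\ge e^{-o(n)}$. Then $\kappa_G(\gamma)\ge p/(1-p)$.*

### 3.2 The Square-Root Benchmark

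Let $p_*=\kappa_*/(1+\kappa_*)$. Equivalently, $2(\delta\bar\delta)^{p_*/2}=1$.

**Theorem 1 (Optimal Exponent).** *For every criterion $G$ and every $\gamma\in(0,\frac12)$,*
$$\kappa_G(\gamma)\ge\kappa_*(\gamma)=\kappa_{\rm sqrt}(\gamma).$$
*The lower bound holds for every method of building trees from $\mathcal F$.*

Theorem 1 makes the constants in the corresponding bounds of Kearns and Mansour (1999) exact. It serves as the baseline for the comparisons below.

### 3.3 Uniqueness of the Optimal Criterion

Define the *curvature profile* of $G$ by
$$\omega(u)=-G''(q)\,(q\bar q)^{3/2},\qquad q=\frac{e^u}{1+e^u}.$$
This is a rescaling of the weight function that expresses $G$ as a mixture of class-weighted errors (Reid and Williamson, 2011). It equals $2(q\bar q)^{3/2}$ for Gini, $(q\bar q)^{1/2}$ for entropy, and $1/4$ for the square root.

**Theorem 2 (Strict Suboptimality).** *Let $\Delta=\ln(\bar\delta/\delta)$. If $\omega$ is strictly monotone on a closed interval of length $4\Delta$, then $\kappa_G(\gamma)>\kappa_*(\gamma)$.*

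Where $\omega$ is monotone, the criterion prefers a slightly inferior split to $R$. Along the paths that dominate the error, the log-odds $u$ behaves like a recurrent random walk, so the mistake is repeated. The same mechanism underlies the pinning of random walks (Giacomin, 2007), although our proof is direct.

**Corollary 1 (Characterization of Optimal Criteria).** *If $G$ is not a multiple of $G_{\rm sqrt}$, then $\kappa_G(\gamma)>\kappa_*(\gamma)$ for all sufficiently small $\gamma$. For Gini and entropy, this holds for every $\gamma\in(0,\frac12)$.*

## 4 Exponents of the Gini and Entropy Criteria

### 4.1 Severely Imbalanced Nodes

As $q\to0$, Gini ranks splits by $D_{\rm Gini}(x,y)=\chi^2(x\|y)$, and entropy ranks them by $D_{\rm ent}(x,y)=\mathrm{KL}(x\|y)$. For $0<y<x<1$, let $\tau\in(y,x)$ solve
$$\tau\ln(x/y)+\bar\tau\ln(\bar x/\bar y)=0,$$
and define
$$\Psi(x,y)=\frac{H(\tau)}{\mathrm{KL}(\tau\|x)}.$$
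The denominator also equals $\mathrm{KL}(\tau\|y)$ and is the Chernoff information of the split. Thus $\Psi$ compares the rate at which ambiguous nodes multiply with the rate at which their total mass decays. Note that $\Psi(R)=\kappa_*$.

**Lemma 4 (Imbalance Lower Bound).** *Let $G$ be Gini or entropy. If $0<y<x<1$ and $D_G(x,y)\ge D_G(R)$, then $\kappa_G(\gamma)\ge\Psi(x,y)$.*

### 4.2 Weak Tests

**Theorem 3 (Limiting Excess).** *As $\gamma\to0$,*
$$\kappa_{\rm Gini}(\gamma)-\kappa_*(\gamma)\to4\ln^22,\qquad \kappa_{\rm ent}(\gamma)-\kappa_*(\gamma)\to\tfrac49\ln^22.$$

For weak tests, the worst-case Gini tree is thus larger than necessary by a factor of about $\epsilon^{-1.92}$. For entropy the factor is about $\epsilon^{-0.21}$. Since $\kappa_G$ is nonincreasing in $\gamma$, both exponents are finite for every $\gamma$.

**Theorem 4 (Exact Gini Exponent).** *There is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$,*
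$$\kappa_{\rm Gini}(\gamma)=\max\Big\{\Psi(x,y):\ 0<y<x<1,\ \chi^2(x\|y)\ge\frac{16\gamma^2}{1-4\gamma^2}\Big\}.$$

In this range, the worst case for Gini is determined entirely by its behavior under infinite imbalance.

### 4.3 Accurate Tests

**Theorem 5 (Unbounded Separation).** *For every $\gamma$, $\kappa_{\rm Gini}(\gamma)\ge1$. As $\gamma\to\frac12$, with $K=\ln(1/\delta)$,*
$$\kappa_{\rm Gini}(\gamma)\to1,\qquad \kappa_{\rm ent}(\gamma)\sim\frac{\ln K}{K},\qquad \kappa_{\rm sqrt}(\gamma)\sim\frac{2\ln2}{K}.$$

No fixed power of $N_{\rm sqrt}$ therefore bounds $N_{\rm ent}$ for all $\gamma$, and no fixed power of $N_{\rm ent}$ bounds $N_{\rm Gini}$.

### 4.4 Class Reweighting

**Corollary 2 (Global and Node-Wise Rebalancing).**

*(a) Computing all gains with fixed positive class weights leaves $\kappa_G(\gamma)$ unchanged.*

*(b) Consider the algorithm that splits the leaf with the largest $ab$, using the test with the largest Gini gain after the two classes in that leaf are given equal mass. Its exponent is $\kappa_*(\gamma)$ for every $\gamma$.*

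## 5 Discussion

The ranking suggested by the bounds of Kearns and Mansour holds for the algorithms at both ends of the range of $\gamma$. The square root is strictly best throughout. The differences between the exponents are additive constants for weak tests and unbounded factors for accurate ones.

Some questions remain open. We have no exact formula for entropy, or for Gini beyond the unspecified $\gamma_0$. We have not proved $\kappa_{\rm Gini}>\kappa_{\rm ent}$ for intermediate $\gamma$. Finally, we work with exact gains, as Kearns and Mansour do. This covers training error when $P$ is an empirical distribution, but it does not cover generalization or the gain-ratio normalization in the C4.5 software.

## References

- Biggins, J. D. (1977). Martingale convergence in the branching random walk. *J. Appl. Probab.* 14.
- Blanc, G., Lange, J., Malik, A. and Tan, L.-Y. (2022). Popular decision tree algorithms are provably noise tolerant. *ICML*.
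- Blanc, G., Lange, J. and Tan, L.-Y. (2020). Top-down induction of decision trees: rigorous guarantees and inherent limitations. *ITCS*.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Dietterich, T., Kearns, M. and Mansour, Y. (1996). Applying the weak learning framework to understand and improve C4.5. *ICML*.
- Drummond, C. and Holte, R. (2000). Exploiting the cost (in)sensitivity of decision tree splitting criteria. *ICML*.
- Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.* 14.
- Elkan, C. (2001). The foundations of cost-sensitive learning. *IJCAI*.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Inform. Comput.* 121.
- Giacomin, G. (2007). *Random Polymer Models*. Imperial College Press.
- Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.* 58. Preliminary version in *STOC* 1996.
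- Nock, R. and Henecka, W. (2020). Boosted and differentially private ensembles of decision trees. arXiv:2001.09384.
- Nock, R. and Nielsen, F. (2004). On domain-partitioning induction criteria: worst-case bounds for the worst-case based. *Theoret. Comput. Sci.* 321.
- Quinlan, J. R. (1993). *C4.5: Programs for Machine Learning*. Morgan Kaufmann.
- Reid, M. and Williamson, R. (2011). Information, divergence and risk for binary experiments. *J. Mach. Learn. Res.* 12.

---

# Supplementary Materials

We first record formulas for the gains. Exchanging the children, we may assume $x>y$. Put
$$M=x+y-1,\qquad d=x-y,\qquad \lambda=1-2q,\qquad \mathrm{BC}=\sqrt{xy}+\sqrt{\bar x\bar y}.$$
Then $2x-1=M+d$, $2y-1=M-d$ and $2z-1=M-\lambda d$. The reference split has $(M,d)=(0,\rho)$.

The square-root gain is $\sqrt{ab}\,(1-\mathrm{BC})$. The Gini gain is $w$ times the variance of the children's class proportions, and the entropy gain is $w$ times a mutual information:
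$$\Gamma_{\rm Gini}=\frac{w(q\bar q)^2d^2}{z\bar z}=wq^2\chi^2(x\|z),\qquad \Gamma_{\rm ent}=w\big[q\,\mathrm{KL}(x\|z)+\bar q\,\mathrm{KL}(y\|z)\big].\tag{S1}$$
The last bracket equals the interpolation error $H(z)-qH(x)-\bar qH(y)$. This is the integral of $-H''(\zeta)=1/(\zeta\bar\zeta)$ against a tent function on $[y,x]$ with peak at $z$ and area $q\bar qd^2/2$. Hence
$$\Gamma_{\rm Gini}=4w(q\bar q)^2J,\qquad \Gamma_{\rm ent}=2wq\bar q\,J,\qquad J(M,d,\lambda)=\mathbb E\,\frac{d^2}{1-(M+dS)^2}.\tag{S2}$$
For Gini, $S\equiv-\lambda$. For entropy, $S$ has the triangular density on $[-1,1]$ with mode $-\lambda$. In both cases $\mathbb ES=-\beta\lambda$, where
$$\beta=1\ \text{(Gini)},\qquad \beta=\tfrac13\ \text{(entropy)}.$$
At $\lambda=1$, $J$ equals $D_{\rm Gini}/4$ or $D_{\rm ent}/2$. Since $J(0,\rho,\lambda)\ge\rho^2$ and $\zeta\bar\zeta$ is concave, a split admissible for either criterion satisfies
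$$d^2\ge4\rho^2\min(x\bar x,y\bar y).\tag{S3}$$

## S1 Proofs of Theorems

### Proof of Theorem 1

A split admissible for the square root has $\mathrm{BC}\le2\sqrt{\delta\bar\delta}$. By concavity of $r\mapsto r^{p_*}$,
$$\varphi_{p_*/2,0}\le2(\mathrm{BC}/2)^{p_*}\le1.$$
Lemma 2 gives $\kappa_{\rm sqrt}\le\kappa_*$.

For the lower bound, take $A=R$ and a balanced root. At depth $n$, at least $2^n/(n+1)$ nodes are reached by exactly $\lfloor n/2\rfloor$ outcomes equal to $1$. Each has $m\ge c(\delta\bar\delta)^{n/2}$. Thus $\sum m^{p_*}\ge c/(n+1)$, and Lemma 3 applies.

In the instance built in the proof of that lemma with $A=R$, every unused variable induces the split $R$ in the limit. Repeated variables can be deleted from any tree. The argument therefore applies however the tests are chosen. ∎

### Proof of Theorem 2

Let $\omega$ be strictly monotone on $[u_0-2\Delta,u_0+2\Delta]$, and put $\mathcal U=[u_0-\Delta,u_0+\Delta]$.

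**Step 1: a split preferred to $R$ on $\mathcal U$.** Write $I(a,b)=b\,g(a/b)$, so that $g''(e^u)=-e^{-3u/2}\omega(u)$. The derivative of $I(ax,by)$ in the direction $(1,1)$ is $b[g(r)+(e^u-r)g'(r)]$, where $r=ax/(by)$. The bracket has derivative $(e^u-r)g''(r)$ in $r$. The children of $R$ have odds $e^{u\pm\Delta}$, so
$$(\partial_x+\partial_y)\Gamma(R)=b\int_{e^{u-\Delta}}^{e^{u+\Delta}}(r-e^u)g''(r)\,dr=-2\sqrt{ab}\int_{-\Delta}^{\Delta}\sinh(v/2)\,\omega(u+v)\,dv.$$
By strict monotonicity, this has a fixed sign $\sigma\in\{-1,1\}$ for $u\in\mathcal U$. Define
$$A=R+\xi\,\big[\sigma(1,1)+\alpha(-1,1)\big].$$
By homogeneity and compactness of $\mathcal U$, we can fix $\alpha>0$ so small that $\Gamma(A)>\Gamma(R)$ throughout $\mathcal U$ for all small $\xi>0$.

For a split, write $(x_1,y_1)=(x,y)$ and $(x_2,y_2)=(\bar x,\bar y)$. Define the weights $\pi_i=(x_iy_i)^{p_*/2}$ and the log-odds increments $\Delta_i=\ln(x_i/y_i)$. For $R$, these are $\pi_i=\frac12$ and $\Delta_i=\pm\Delta$.

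The sum $\pi_1+\pi_2$ is invariant under $(x,y)\mapsto(\bar y,\bar x)$, so its derivative at $R$ in the direction $(1,1)$ vanishes. Its derivative in the direction $(-1,1)$ is positive. Hence there are $c_1,C_1>0$ such that, for all small $\xi$, the split $A$ satisfies
$$\pi_1+\pi_2\ge1+c_1\xi,\qquad |\pi_1\Delta_1+\pi_2\Delta_2|\le C_1\xi,\qquad |\Delta_i|\le2\Delta.\tag{S4}$$

**Step 2: a growing potential.** Let $\mathrm{sp}(v)=\ln(1+e^v)$. This function is strictly convex and satisfies $v\le\mathrm{sp}(v)\le e^v$. Both $\mathrm{sp}$ and $\ln\mathrm{sp}$ are $1$-Lipschitz. The ratio
$$k(v)=\frac{\mathrm{sp}(v+\Delta)+\mathrm{sp}(v-\Delta)}{2\,\mathrm{sp}(v)}$$
is continuous, exceeds $1$, and tends to $\cosh\Delta$ as $v\to-\infty$. So $\inf_{v\le V}k(v)>1$ for every finite $V$.

For a large $L$, chosen below, set
$$\psi(u)=\mathrm{sp}(L-|u-u_0|),\qquad Q(u)=\frac{\pi_1\psi(u+\Delta_1)+\pi_2\psi(u+\Delta_2)}{\psi(u)}.$$
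We claim that $Q\ge1+c$ at every node of every $A$-tree. Put $v=L-|u-u_0|$ and $V=2C_1/c_1$.

1. *The split is $A$, $|u-u_0|>2\Delta$ and $v\le V$.* Both children lie on the same side of $u_0$ as the parent. The weights and increments of $A$ are within $O(\xi)$ of those of $R$, so $Q\ge(1-O(\xi))k(v)$. Fix $\xi$ so small that this is uniformly above $1$. This choice does not depend on $L$.
2. *The split is $A$, $|u-u_0|>2\Delta$ and $v>V$.* Bound $\mathrm{sp}$ below by its tangent at $v$. Then (S4) gives $Q\ge1+c_1\xi-C_1\xi/V=1+c_1\xi/2$.
3. *The split is $A$ and $|u-u_0|\le2\Delta$.* Since $\psi$ is $1$-Lipschitz, $Q\ge(1+c_1\xi)\big(1-\frac{2\Delta}{L-2\Delta}\big)$. Fix $L$ so large that this exceeds $1$.
4. *The split is $R$.* Then $u\notin\mathcal U$, so both children lie on the same side of $u_0$. Thus $Q=k(v)$ with $v\le L$.

This proves the claim. The sum of $(ab)^{p_*/2}\psi(u)$ over depth $n$ is therefore at least $ce^{cn}$.

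**Step 3: conclusion.** We have $\psi(u)\le Ce^{-|u|}$ and $m=\sqrt{ab}\,e^{-|u|/2}$, so $\sum m^{p_*}\ge ce^{cn}$. Every node at depth $n\ge1$ has $m\ge e^{-Cn}$. Hence $\sum m^p\ge c$ for some fixed $p\in(p_*,1)$, and Lemma 3 gives $\kappa_G\ge p/(1-p)>\kappa_*$. ∎

### Proof of Theorem 3

The following lemma confines the analysis to a neighborhood of $R$.

**Lemma S1 (Localization).** *Let $\rho\to0$ and $p=1-\eta$, where $\eta=\rho^2/(2\ln2)+O(\rho^4)$. If a split with $x>y$ satisfies (S3) and $\varphi_{p/2,0}>1$, then $M=O(\rho)$ and $d=\rho+O(\rho^3)$, uniformly over such splits.*

**Expansions.** Let $\eta_*=1-p_*=\rho^2/(2\ln2)+O(\rho^4)$. Introduce bounded variables $\mu,\nu,E,T$ by
$$M=\rho\mu,\qquad d^2=\rho^2(1+\rho^2\nu),\qquad \eta=1-2s-t=\eta_*+\rho^4E,\qquad t=\rho^2T.$$
Expanding (S2) gives
$$J(M,d,\lambda)-J(0,\rho,\lambda)=\rho^4\big[\nu+\mu^2-2\beta\lambda\mu+O(\rho^2)\big].\tag{S5}$$
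From $2\,\mathrm{BC}=\sqrt{(1+M)^2-d^2}+\sqrt{(1-M)^2-d^2}$ we get
$$-\ln\mathrm{BC}=\tfrac12\rho^2+\tfrac14\rho^4+\tfrac12\rho^4(\nu+\mu^2)+O(\rho^6).\tag{S6}$$
With $(X_1,X_2,X_3)=(M+d,M-d,M-\lambda d)$ and $(e_1,e_2,e_3)=(s,s,t)$, we have the identity
$$\ln\varphi_{s,t}=\eta\ln2+\sum_j\frac{e_j}2\ln(1-X_j^2)+\ln\cosh\Big(\sum_je_j\operatorname{artanh}X_j\Big).$$
Its quadratic part in the $X_j$ is
$$-s(M^2+d^2)-\tfrac t2X_3^2+\tfrac12(2sM+tX_3)^2=-\tfrac12d^2+\tfrac\eta2(d^2-M^2)+\tfrac t2d^2(1-\lambda^2)+O(\rho^6).$$
The terms of degree at least four can be evaluated at $(s,t)=(\frac12,0)$ with error $O(\rho^6)$. At that point $\varphi=\mathrm{BC}$. Moreover $\varphi=1$ when $\mu=\nu=E=T=0$. Combining these facts with (S6),
$$\rho^{-4}\ln\varphi_{s,t}=E\ln2-\frac{\nu+\mu^2}2-\frac{\mu^2}{4\ln2}+\frac T2(1-\lambda^2)+O(\rho^2).\tag{S7}$$

**Upper bound.** Take $T=0$ and fix $E<-\beta^2$. Suppose an admissible split has $\varphi_{s,0}>1$. By Lemma S1, $\mu$ and $\nu$ are bounded. By (S5), the right side of (S7) is at most
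$$E\ln2-\beta\lambda\mu-\frac{\mu^2}{4\ln2}+O(\rho^2)\le(E+\beta^2)\ln2+O(\rho^2).$$
This is negative for small $\rho$, a contradiction. Lemma 2 now gives
$$\kappa_G-\kappa_*\le\frac1\eta-\frac1{\eta_*}=-4E\ln^22+o(1).$$
Let $E\uparrow-\beta^2$.

**Lower bound.** The equation for $\tau$ reads $\int_y^x(\tau-\zeta)/(\zeta\bar\zeta)\,d\zeta=0$. So $2\tau-1$ is the mean of $v$ under the density proportional to $1/(1-v^2)$ on $[M-d,M+d]$. This gives
$$2\tau-1=M+\tfrac23Md^2+O(\rho^5),\tag{S8}$$
and $H(\tau)=\ln2-M^2/2+O(\rho^4)$.

Let $r=\sqrt{xy}/\mathrm{BC}=(1+M)/2+O(\rho^3)$. Averaging the equal quantities $\mathrm{KL}(\tau\|x)$ and $\mathrm{KL}(\tau\|y)$ yields
$$\mathrm{KL}(\tau\|x)=-\ln\mathrm{BC}+\mathrm{KL}(\tau\|r)=-\ln\mathrm{BC}+O(\rho^6).$$
By (S6),
$$\Psi(x,y)=\kappa_*-\mu^2-2(\nu+\mu^2)\ln2+O(\rho^2).$$
Choose $\mu=-2\beta\ln2$ and $\nu+\mu^2=2\beta\mu+\iota$, with $\iota>0$ fixed. By (S5) at $\lambda=1$, Lemma 4 applies for small $\rho$. It gives
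$$\kappa_G-\kappa_*\ge4\beta^2\ln^22-2\iota\ln2+o(1).$$
Let $\iota\downarrow0$. ∎

### Proof of Theorem 4

By Lemma 4, $\kappa_{\rm Gini}$ is at least the supremum of $\Psi$ over the stated set. It suffices to find a point $(x,y)$ in that set, and exponents $(s,t)$ satisfying Lemma 2, with $p/(1-p)=\Psi(x,y)$. We keep the variables of the preceding proof.

**Step 1: reduction to the boundary.** Let $E$ and $T\ge0$ be bounded. Hölder's inequality gives $\varphi_{s,t}\le\varphi_{p'/2,0}^{\,1-t}$, where $p'=2s/(1-t)$. Since $1-p'=\eta/(1-t)=\eta+O(\rho^4)$, Lemma S1 applies. So only admissible splits with bounded $\mu,\nu$ can have $\varphi_{s,t}>1$.

By (S2), Gini admissibility is exactly $d^2/\rho^2+M^2-2\lambda Md\ge1$, that is,
$$\nu+\mu^2-2\lambda\mu\sqrt{1+\rho^2\nu}\ge0.$$
For bounded variables and small $\rho$, this means $\nu\ge\nu_0(\mu,\lambda,\rho)$ with $\nu_0$ analytic.

The left side of (S7) extends analytically to $\rho=0$, so the expansion may be differentiated. In particular, it is decreasing in $\nu$. It remains to control its value at $\nu=\nu_0$, namely
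$$F(\mu,\lambda)=E\ln2-\lambda\mu-\frac{\mu^2}{4\ln2}+\frac T2(1-\lambda^2)+O(\rho^2).$$

**Step 2: choice of the exponents.** At $\lambda=1$ we have $z=y$. Let $\tau'=x^sy^{s+t}/\varphi_{s,t}$. Then
$$2\tau'-1=\tanh\big(s\operatorname{artanh}X_1+(s+t)\operatorname{artanh}X_2\big)=M-\eta M+Md^2-td+O(\rho^5).$$
By (S8),
$$\frac{2(\tau'-\tau)}{\rho^3}=\mu\Big(\frac13-\frac1{2\ln2}\Big)-T+O(\rho^2),$$
and this function is also analytic at $\rho=0$.

Consider the equations $\partial_\mu F(\mu,1)=0$, $F(\mu,1)=0$ and $\rho^{-3}(\tau'-\tau)=0$ in the unknowns $(\mu,E,T)$. At $\rho=0$ they have the solution
$$\mu=-2\ln2,\qquad E=-1,\qquad T=1-\tfrac23\ln2>0.$$
The Jacobian there is triangular with nonzero diagonal. The implicit function theorem gives a nearby solution for every small $\rho$. Fix the resulting $(s,t)$ and split $(x,y)$.

This split satisfies $\chi^2(x\|y)=D_{\rm Gini}(R)=16\gamma^2/(1-4\gamma^2)$. It also satisfies $x^sy^{s+t}=\tau$ and $\bar x^s\bar y^{s+t}=\bar\tau$. Taking logarithms and averaging with weights $\tau,\bar\tau$ gives $H(\tau)=p\,[H(\tau)+\mathrm{KL}(\tau\|x)]$. Hence $p/(1-p)=\Psi(x,y)$.

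**Step 3: all class proportions.** Let $F^*(\lambda)=\max_{|\mu|\le C}F(\mu,\lambda)$, where $C\ge2$ covers the range from Step 1. For small $\rho$, $F$ is strictly concave in $\mu$, with an interior maximizer near $-2\lambda\ln2$. Therefore
$$(F^*)''=F_{\lambda\lambda}-\frac{F_{\lambda\mu}^2}{F_{\mu\mu}}=2\ln2-T+o(1)=\tfrac83\ln2-1+o(1)>0$$
on $[-1,1]$.

By Step 2, $F^*(1)=0$. The map $(x,y,q)\mapsto(\bar y,\bar x,\bar q)$ preserves $\varphi_{s,t}$ and admissibility, and it sends $(\mu,\lambda)$ to $(-\mu,-\lambda)$. So $F^*(-1)=0$. By convexity, $F^*\le0$ on $[-1,1]$, and Lemma 2 applies. ∎

### Proof of Theorem 5

The statement for the square root follows from $1-4\gamma^2=4\delta\bar\delta$.

**Lower bound for Gini.** Fix $B>D_{\rm Gini}(R)$, take $y=x^2/B$, and let $x\to0$. Then $\chi^2(x\|y)\to B$ and $\tau\sim x/\ln(1/x)$. Consequently $H(\tau)\sim x$ and $\mathrm{KL}(\tau\|x)\sim x$. Lemma 4 gives $\kappa_{\rm Gini}\ge1$.

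**Lower bound for entropy.** Fix $\theta\in(0,\frac14)$, and take $x=1-\theta$ and $y=\delta^{1/(1-2\theta)}$. For large $K$,
$$\mathrm{KL}(x\|y)\ge\frac{1-\theta}{1-2\theta}K-\ln2>K\ge D_{\rm ent}(R).$$
As $K\to\infty$, we have $\tau\sim(1-2\theta)\ln(1/\theta)/K$. Thus $H(\tau)\sim\tau\ln K$ and $\mathrm{KL}(\tau\|x)\to\ln(1/\theta)$, so $\Psi\sim(1-2\theta)(\ln K)/K$. Apply Lemma 4 and let $\theta\downarrow0$.

**Upper bounds.** Fix $\theta\in(0,\frac14)$ and set
$$(s,t)=\big(\theta,\tfrac12\big)\ \text{ for Gini},\qquad (s,t)=\Big(\frac{\theta\ln K}K,\ \frac{\ln K}{(1-2\theta)K}\Big)\ \text{ for entropy}.$$
We show that $\varphi_{s,t}\le1$ for all admissible splits once $K$ is large. Lemma 2 and $\theta\downarrow0$ then finish the proof. By symmetry, assume $q\le\frac12$.

*Case 1: $q\ge\delta^{1-\theta}$.* The children of $R$ have total minority mass at most $\delta w$. By concavity and symmetry of $G$, their total impurity is at most $wG(\delta)\le w\delta(K+1)$. The same bound then holds for any admissible split.

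Both criteria satisfy $I\ge m/2$, and $\min(ax,by)\ge qw\,xy$. Hence $xy\le2(K+1)\delta^\theta\le\delta^{\theta/2}$, and likewise for $\bar x\bar y$. So $\varphi_{s,t}\le2e^{-\theta sK/2}\le1$, because $sK\to\infty$.

*Case 2: $q<\delta^{1-\theta}$.* Order the children so that $z\le\frac12$. Then
$$\varphi_{s,t}\le z^t+(1-x)^s\le1+z^t-sx,$$
so it suffices to show $z^t\le sx$. The value of $z$ for the split $R$ is $z_R\le q+\delta\le2\delta^{1-\theta}$.

For Gini, (S1) gives $\chi^2(x\|z)\ge\chi^2(\bar\delta\|z_R)\ge2/\theta^2$ for large $K$. If $x\le z$, the left side is at most $1$. So $x>z$, and the left side is at most $2x^2/z$. Thus $z^{1/2}\le\theta x$, as required.

For entropy, $y/z$ and $\bar y/\bar z$ are at most $1/\bar q$. Hence $\bar q\,\mathrm{KL}(y\|z)\le\bar q\ln(1/\bar q)\le q$. By (S1),
$$x\ln\frac1z+\ln2\ \ge\ \mathrm{KL}(x\|z)\ \ge\ \mathrm{KL}(\bar\delta\|z_R)-1\ \ge\ (1-\theta)K-O(1).$$
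So $x\ln(1/z)\ge(1-2\theta)K$ for large $K$. Therefore $z^t\le K^{-1/x}\le x/K\le sx$, where the middle inequality uses $K^{1/x-1}\ge e^{1/x-1}\ge1/x$. ∎

## S2 Proofs of Corollaries

### Proof of Corollary 1

If $\omega$ is constant, then $G$ differs from a multiple of $G_{\rm sqrt}$ by an affine function. That function vanishes because $G(0)=G(1)=0$. Otherwise the $C^1$ function $\omega$ is strictly monotone on some interval. Since $\Delta\to0$ as $\gamma\to0$, Theorem 2 applies for all small $\gamma$. For Gini and entropy, $\omega$ is strictly increasing on $(-\infty,0]$, so it applies for every $\gamma$. ∎

### Proof of Corollary 2

(a) The weighted algorithm is the ordinary algorithm run on a reweighted distribution. Reweighting is a bijection on distributions and does not affect Assumption 1. It changes the error of every tree by at most a constant factor.

(b) The proof of Lemma 1 applies to the gain computed with any positive class masses. So the chosen split satisfies $d^2/(1-M^2)\ge\rho^2$. With $z=(x+y)/2$, Cauchy–Schwarz gives
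$$\mathrm{BC}^2\le\frac{xy}z+\frac{\bar x\bar y}{\bar z}=1-\frac{d^2}{1-M^2}\le1-\rho^2.$$
The split is therefore admissible for the square root. It is made at the leaf where the square-root gain of $R$ is largest. These are the two properties used in the proof of Lemma 2, so the argument for Theorem 1 applies. ∎

## S3 Proofs of Lemmas

### Proof of Lemma 1

For $\alpha\in[0,1]$, apply Assumption 1 to the mixture of the node's two class-conditional distributions with weights $\alpha$ and $\bar\alpha$. Some test then has $\alpha\bar x_h+\bar\alpha y_h\le\delta$. By the minimax theorem, some convex combination $(x,y)$ of the available splits has $\bar x\le\delta$ and $y\le\delta$.

With $r=\rho/(x-y)\in(0,1]$,
$$R=r\,(x,y)+(\delta-ry)\,(1,1)+(\delta-r\bar x)\,(0,0)$$
is a convex combination. By convexity, $\Gamma(R)\le\Gamma(x,y)\le\max_h\Gamma(x_h,y_h)$. ∎

### Proof of Lemma 2

We use two properties of the algorithm, which follow from Lemma 1 as long as the error is positive. Each split is admissible. Its gain is at least the value of $\Gamma(R)$ at every current leaf.

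Put $\Phi=(ab)^sw^t$. By hypothesis, splitting does not increase the total of $\Phi$. So $\sum\Phi\le1$ over any family of pairwise disjoint nodes.

Let $W$ be $m^2/w$ for Gini, $m$ for entropy, and $\sqrt{mw}$ for the square root. The gain formulas give $\Gamma(R)\ge cW$. In all three cases,
$$m\le CW^{1-p}\Phi,\qquad I\le C\ln(e/m)\,W^{1-p}\Phi,\qquad I\le C\sqrt m.\tag{S9}$$
For Gini, this follows from $I\le m$ and $W^{1-p}\Phi\ge c\,m\,(w/m)^{3s+2t-1}$. For entropy, use $I\le m\ln(e/m)$ and $\Phi\ge m^p$. For the square root, use $m\le I\le W$ and $\Phi\ge I^p$.

Suppose the error exceeds a small $\epsilon$ after $n$ splits. Then it did so at every earlier time. By (S9), at each such time some leaf had $W^{1-p}\ge c\epsilon$. So all $n$ splits had gain at least $g=c\,\epsilon^{1/(1-p)}$.

A split node has $I\ge g$, and hence $1\ge w\ge m\ge cg^2$. Group the split nodes by $(\lfloor\log_2m\rfloor,\lfloor\log_2w\rfloor)$. There are $O(\ln^2(1/g))$ groups, and within a group $W$ varies by a bounded factor.

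Consider a node $v$ that has no proper ancestor in its own group. The gains of all splits at or below $v$ sum to at most $I(v)$. Those in the group of $v$ are each at least $c\max(g,W(v))\ge c\,g^pW(v)^{1-p}$. By (S9), their number is at most $C\ln(1/g)\,g^{-p}\Phi(v)$.

Within one group, the nodes $v$ of this kind are disjoint. Summing over them and over the groups gives
$$n\le Cg^{-p}\ln^3(1/g)\le C\epsilon^{-p/(1-p)}\ln^3(1/\epsilon).\qquad∎$$

### Proof of Lemma 3

**The instance.** Fix $n$. For a large integer $\ell$, let $k=\lceil\bar\delta\ell\rceil$. Draw the label according to the root masses. Given the label, draw independently:

- a string $U\in\{0,1\}^\ell$, uniform among those that agree with the label in exactly $k$ places;
- bits $V_1,\dots,V_n$, independent with mean $x$ for label $1$ and mean $y$ for label $0$.

Let $\mathcal X$ be the support of $(U,V)$, let $f$ be the majority of $U$, and let $\mathcal F$ consist of the coordinates. At every point, a fraction at least $\bar\delta$ of the $U_j$ agree with $f$. Averaging shows that Assumption 1 holds.

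At a node of depth less than $n$, a variable already tested has zero gain. An unused $V_j$ induces $A$. An unused $U_j$ induces a split that tends to $R$ as $\ell\to\infty$.

Fix a tie-breaking rule and grow the complete greedy tree of depth $n$. There are finitely many ways to assign the types $U$ and $V$ to its nodes, and for each of them the masses and gains converge as $\ell\to\infty$. An assignment that chooses a strictly worse type in the limit is not greedy for large $\ell$. So, for large $\ell$, the masses of the greedy tree are within a factor of $2$ of those of an $A$-tree.

**The size bound.** The nodes at depth $n$ satisfy $\sum m^p\ge e^{-o(n)}$ and $e^{-Cn}\le m\le e^{-cn}$. By pigeonhole, some dyadic range $[\theta,2\theta)$ with $\theta\le e^{-cn}$ contains the values $m$ of at least $\theta^{-p}e^{-o(n)}$ of them. Select $L=\theta^{-p+o(1)}$ such nodes.

After at most $L/2$ greedy splits, in any order, at least $L/2$ of the selected nodes are contained in leaves. The function $\min(a,b)$ is superadditive, so the error is at least $L\theta/2$. With $\epsilon=L\theta/4=\theta^{1-p+o(1)}$, we obtain
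$$N_G(\gamma,\epsilon)\ge L/2=\epsilon^{-p/(1-p)+o(1)}.$$
Let $n\to\infty$. ∎

### Proof of Lemma 4

Since $\Psi$ is continuous and $D_G$ increases with $x$, we may assume $D_G(x,y)>D_G(R)$. By (S2) and continuity at $\lambda=1$, there is $u_0\le0$ such that $A=(x,y)$ has strictly larger gain than $R$ whenever $u\le u_0$. Give the root log-odds $u_0$.

Consider binary strings of length $n$ with $k=\lfloor\tau n\rfloor$ ones. Assign the increment $\ln(x/y)$ to a one and $\ln(\bar x/\bar y)$ to a zero. The total is nonpositive. As in the cycle lemma (Dvoretzky and Motzkin, 1947), rotating a string to start just after its largest partial sum makes all partial sums nonpositive. So at least $\binom nk/n$ strings have this property.

Each such string describes a path that uses only $A$ in every $A$-tree. The path ends at a node with $m=a_0x^k\bar x^{\,n-k}$, where $a_0$ is the positive mass of the root. Therefore
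$$\sum m^p\ge\exp\Big(n\big[H(\tau)-p\,(H(\tau)+\mathrm{KL}(\tau\|x))\big]-o(n)\Big).$$
Apply Lemma 3 with $p=H(\tau)/(H(\tau)+\mathrm{KL}(\tau\|x))$. ∎

### Proof of Lemma S1

Write $x=\sin^2\frac{\sigma+\theta}2$ and $y=\sin^2\frac{\sigma-\theta}2$. Using the symmetry $(x,y)\mapsto(\bar y,\bar x)$, assume $0<\theta\le\sigma\le\pi/2$. Then
$$d=\sin\theta\sin\sigma,\qquad M=-\cos\theta\cos\sigma,\qquad \mathrm{BC}=\cos\theta,$$
and (S3) becomes
$$\sin\theta\sin\sigma\ge\rho\sin(\sigma-\theta).\tag{S10}$$
The hypothesis $\varphi_{p/2,0}>1$ forces $\cos\theta>0$. Put $r=\sqrt{xy}/\cos\theta$, so that $1-2r=\cos\sigma/\cos\theta$. The same hypothesis gives
$$\tfrac12p\theta^2\le-p\ln\cos\theta<\ln(r^p+\bar r^p).$$

We bound the right side in two ways. For $\eta\le\frac18$, we have $r^p-r\le\eta r^{7/8}\ln(1/r)\le3\eta r^{3/4}$ and $\bar r^p-\bar r\le\eta r$. Next, Rényi entropy decreases with its order, so
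$$\eta^{-1}\ln(r^p+\bar r^p)\le\ln(1+2\sqrt{r\bar r})\le\ln2-\tfrac14(1-2r)^2.$$
With $k=\theta/\rho$, these two bounds give
$$k^2\le Cr^{3/4},\qquad k^2\le(1+C\rho^2)\Big(1-\frac{\cos^2\sigma}{4\ln2}\Big).\tag{S11}$$

In particular, $\cos\theta\ge\frac12$ for small $\rho$, so $r\le2\sqrt{xy}\le\sigma(\sigma-\theta)$. By (S10), $\sigma-\theta\le\frac\pi2k\sigma$. The first bound in (S11) now yields $k^{5/4}\le C\sigma^{3/2}$.

If $k\le1/\pi$, then $\sigma\le2\theta=2\rho k$. This would give $1\le C\rho^{3/2}k^{1/4}$, which is false for small $\rho$. Hence $k>1/\pi$, and so $\sigma\ge c$.

Dividing (S10) by $\sin\theta\sin\sigma$ gives $\cot\theta\le1/\rho+\cot\sigma$. Since $\cot\sigma\le C\cos\sigma$ and $\theta=O(\rho)$, it follows that
$$k^2\ge1-C\rho\cos\sigma-C\rho^2.$$
Comparing with the second bound in (S11), we get $\cos^2\sigma\le C(\rho\cos\sigma+\rho^2)$. Thus $\cos\sigma=O(\rho)$ and $k=1+O(\rho^2)$. The formulas for $M$ and $d$ give the claim. ∎
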